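# The stochastic program bound for assemble-to-order systems under heavy-tailed demand: a correction term and a critical moment of 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reiman and Wang bounded the average cost of an assemble-to-order system from below by a multi-stage stochastic program, assuming only that the compound Poisson demand has a finite mean. We show that this assumption does not make the bound asymptotically exact for long lead times. When lead times grow in fixed proportions, the optimal cost is asymptotic to the bound plus a correction, which comes from a deterministic problem of recovering from one large order. We give a policy that attains this cost asymptotically. The correction is negligible if order sizes have a finite moment of order 3/2. Under any lower moment assumption, the worst limit superior of the ratio of optimal cost to bound is an explicit constant $R$. This constant equals 1 exactly when certain component prices exist, and it can be arbitrarily large.

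*Keywords:* Assemble-to-order (ATO); Inventory; Stochastic program; Heavy tails; Asymptotic optimality

## 1. Introduction

An assemble-to-order (ATO) system stocks components and builds products from them on demand. Its manager orders components, which arrive after fixed lead times, and divides scarce components among products. The aim is to keep the long-run average of holding and backlog costs low. The single-product problem was solved by Rosling [12]. With several products, optimal policies are known only in special cases, so policies are judged against lower bounds.

Building on Doğru et al. [4], Reiman and Wang [10] obtained such a bound for all bills of materials and all deterministic lead times. It is the value of a multi-stage stochastic program (SP) that minimizes the cost at one instant and may reverse earlier decisions. The ratio of the optimal cost to this bound was later shown to approach 1 as lead times grow, first for identical lead times [11] and then in general by Reiman, Wan and Wang [9]. These results are on the diffusion scale and need finite variance, and [9] assumes that order sizes have six moments. The bound of [10] requires only one.

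We ask what the bound is worth under its own assumption. The question matters when routine demand is mixed with rare bulk orders. Heavy tails are known to change the benefit of pooling in newsvendor models [1], but we know of no study of their effect on this bound. Let $L$ be the longest lead time. Our answer has three parts.

1. For any finite-mean demand and lead times in fixed proportions, the optimal cost is asymptotic to the bound plus a term $G$ computed from a deterministic problem. An explicit policy is asymptotically optimal (Theorem 2).
2. A finite moment of order $3/2$ makes the bound asymptotically exact, however the shorter lead times vary. No lower moment does so in general. For proportional lead times we find the worst asymptotic ratio and identify the systems for which it is 1 (Theorem 9).
3. Again for proportional lead times, we characterize the demand laws under which the bound is asymptotically exact for every system (Proposition 11). For regularly varying order sizes of index in $(1,2)$, we find the leading term of the gap (Proposition 10).

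The exponent has a simple explanation. The SP meets a bulk order for an expensive product by taking components from cheaper products at once. A real system can divert components only as fast as they arrive. An order of size about $L$ then costs about $L^2$ more than the SP predicts. If such orders arrive at rate $L^{-3/2}$, the loss matches the usual cost $\sqrt L$.

Several of our tools are adapted from earlier work. Tracking a Lipschitz solution of the SP is the approach of [9], although our policy and our Lipschitz proof differ from theirs. That proof combines conformal decomposition, as in [3], with preservation of supermodularity under minimization, as in [14]. Bounding a policy's cost through its mean trajectory is in the spirit of [13]. Isolating one large jump is standard for heavy tails [5].

Section 2 sets up the model and the SP. Section 3 defines $G$ and proves a sharper lower bound, and Section 4 gives a policy that nearly meets it. Section 5 draws the consequences for the SP bound and treats two examples.

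## 2. The assemble-to-order model

There are $m$ products and $n$ components. A unit of product $i$ takes $a_{ij}\ge0$ units of component $j$. The matrix $A=(a_{ij})$ has no zero row or column, and $A_j$ is its $j$th column. Component $j$ has lead time $\ell_j$. The distinct lead times are $0<L_1<\dots<L_K=L$, and $L_0=0$. A superscript $k$ selects the components with lead time $L_k$. Let $\Lambda_i=\max\{\ell_j:a_{ij}>0\}$. The holding costs $h$ and backlog costs $b$ are strictly positive, and $c=b+Ah$. We write $e$ for a vector of ones and $|\cdot|$ for the Euclidean norm.

Cumulative demand $D(t)$ is compound Poisson. Its Lévy measure $\nu$ is the arrival rate times the law of the order vector. We assume only that $\mu=\int x\,\nu(dx)$ is finite and has positive coordinates.

The system starts empty. A policy specifies cumulative deliveries $Y(t)$ and cumulative service $Z(t)$, both nondecreasing, right continuous and zero for $t<0$. The value $Z(t)$ is determined by demand up to $t$. The value $Y_j(t)$ is determined by demand up to $t-\ell_j$, and is zero for $t<\ell_j$. Independent randomization is allowed. Inventory $I=Y-A'Z$ and backlog $B=D-Z$ must be nonnegative. The cost rate and the optimal cost are
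$$\mathcal C=h\cdot I+b\cdot B=h\cdot Y-c\cdot Z+b\cdot D,\qquad C^*=\inf\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbf E\,\mathcal C(t)\,dt .\tag{1}$$
Amounts are real. If $A$ and the orders are integral, rounding $Y$ and $Z$ down preserves feasibility and adds at most $c\cdot e$ to the cost. Our asymptotic results therefore also hold for integer policies.

We let $L\to\infty$ with $A,h,b,\nu$ fixed. Lead times are *proportional* if the ratios $\ell_j/L$ are also fixed. The letter $\kappa$ denotes positive constants that depend only on $A,h,b,\mu$ and may change from line to line.

Define
$$\varphi(w)=\min\{h\cdot I+b\cdot B:\ I-A'B=w,\ I\ge0,\ B\ge0\}.$$
This function is convex, positively homogeneous and Lipschitz, and $|w|/\kappa\le\varphi(w)\le\kappa|w|$. The SP bound is
$$\underline C=\min\ \mathbf E\,\varphi\big(y-A'D(L)\big),\tag{2}$$
where each $y_j$ is a function of demand on $[0,L-\ell_j]$. Let $D^k$ be distributed as $D(L_k-L_{k-1})$. By independence of increments, $\underline C=F_K$, where $F_0=\varphi$ and
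$$F_k(w^{k+1},\dots,w^K)=\min_{w^k}\mathbf E\,F_{k-1}\big(w^k-(A^k)'D^k,\dots,w^K-(A^K)'D^k\big).\tag{3}$$
The minima are attained because these functions are convex and coercive.

The bound in [10] is written differently. It adds an initial backlog $\alpha\ge0$ to demand, requires supply $y$ and service $z$ to be nonnegative, and takes the infimum over $\alpha$. Equality with (2) is Theorem 2 of [9], and it needs only a finite mean, as we now check. Subtracting $(A'\alpha,\alpha)$ from $(y,z)$ shows that the bound in [10] is at least (2). Conversely, take an optimal $(y,z)$ in (2), where $z=D(L)-B$, and let $\alpha=ae$. Use the supply $(y+A'\alpha)^+$. Serve $z+\alpha$ if this vector is nonnegative, and serve nothing otherwise. The cost changes only on $\{|z|>a\}$, where it is at most $\kappa(|y|+|z|+|D(L)|)$. This variable is integrable, so letting $a\to\infty$ gives equality.

The relevant scale $\sigma=\sigma(L)$ is defined by
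$$\psi(a)=\int\min(|x|^2,a|x|)\,\nu(dx),\qquad \sigma^2=L\,\psi(\sigma),\quad\sigma>0.\tag{4}$$
The function $\psi$ is concave and nondecreasing, and $\psi(a)/a$ decreases to 0. Hence $\sigma\to\infty$ and $\sigma/L\to0$.

We use the following theorem of Marcus and Rosiński [8]. Let $X$ be a centered infinitely divisible vector with no Gaussian part and with Lévy measure $Q$. Then $\mathbf E|X|$ is within universal constant factors of the root $l$ of $\int\min(|x|^2/l^2,|x|/l)\,Q(dx)=1$.

**Lemma 1.** *We have $(L_1/L)\,\sigma/\kappa\le\underline C\le\kappa\sigma$. Moreover $\liminf\underline C/\sqrt L>0$, however the shorter lead times vary.*

**Proof.** The choice $y_j=A_j\cdot(D(L-\ell_j)+\mu\ell_j)$ gives $\underline C\le\kappa\,\mathbf E|D(L)-\mu L|\le\kappa\sigma$.

Define $\psi_j$ as in (4) with $A_j\cdot x$ in place of $|x|$, and let $\sigma_j^2=\ell_j\psi_j(\sigma_j)$. The variable $X_j=A_j\cdot(D(L)-D(L-\ell_j))$ is independent of the information that determines $y_j$. Thus
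$$\kappa\underline C\ge\inf_a\mathbf E|X_j-a|\ge\tfrac12\mathbf E|X_j-\mathbf EX_j|,$$
and so $\underline C\ge\sigma_j/\kappa$. If $\ell_j=L$, then $\sigma_j^2\ge L\psi_j(1)$ for large $L$, which proves the last claim.

Since $\max_jA_j\cdot x\ge|x|/\kappa$ for $x\ge0$, some $j$ has $\psi_j(\sigma)\ge\psi(\sigma)/\kappa$. For this $j$, either $\sigma_j\ge\sigma$ or
$$\sigma_j=\ell_j\psi_j(\sigma_j)/\sigma_j\ge\ell_j\psi_j(\sigma)/\sigma\ge(L_1/L)\,\sigma/\kappa .\qquad\square$$

## 3. Recovery problem and a sharper lower bound

Consider a system in which demand flows at the constant rate $\mu$ and is exactly matched by supply. At time 0 it receives one extra order $x\ge0$. Let $y(t)$ and $z(t)$ be the extra cumulative supply and service that follow. A *relaxed plan* is a right continuous pair $(y,z)$ that equals $0$ for $t<0$, equals $(A'x,x)$ for $t\ge L$, and satisfies
$$z(t)\le x,\qquad A'z(t)\le y(t),\qquad y_j(t)=0\ \text{ for }t<\ell_j.\tag{5}$$
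Its cost is $\int_0^L[h\cdot(y-A'z)+b\cdot(x-z)]\,dt$. A negative $z_i$ means that routine demand for product $i$ waits so that its components can be used elsewhere. For $0\le\theta\le1$, a relaxed plan is a *$\theta$-plan* if
$$y(t)+\theta A'\mu t\quad\text{and}\quad z(t)+\theta\mu t\quad\text{are nondecreasing on }\mathbf R.\tag{6}$$
It suffices to check (5) and (6) for $t<L$. Indeed, replacing $y$ by $y\wedge A'x$ then extends them through $t=L$ without raising the cost.

Let $V_\theta(x)$ be the infimal cost of a $\theta$-plan, and put $V=V_1$. Let $U(x)$ be the least cost of a relaxed plan. The relaxed problem separates over time:
$$U(x)=\sum_{k=1}^K(L_k-L_{k-1})u_k(x),\qquad u_k(x)=\min\{\varphi(w):w_j=-A_j\cdot x\text{ whenever }\ell_j\ge L_k\}.\tag{7}$$
The *waiting plan* is $z_i(t)=x_i\mathbf 1\{t\ge\Lambda_i\}$, $y=A'z$. It is a 0-plan, and its cost is $N(x)=\sum_ib_i\Lambda_ix_i$. Finally, define
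$$\Gamma(x)=V(x)-U(x),\qquad G=\int\Gamma(x)\,\nu(dx).$$

**Theorem 2.** *For each $\varepsilon\in(0,1]$ and all sufficiently large $L$, uniformly in the shorter lead times,*
$$|C^*-\underline C-G|\le\kappa\sqrt{\psi(\varepsilon L)\,\psi(L)},\qquad 0\le G\le\kappa\psi(L),\tag{8}$$
*where $\kappa$ does not depend on $\varepsilon$. If lead times are proportional, then*
$$C^*=\underline C+G+o(\underline C),\tag{9}$$
*and the policy of Section 4, with $\varepsilon\to0$ sufficiently slowly, is asymptotically optimal.*

**Remark.** The SP charges $U(x)$ for a large order, because it may cancel orders and take back components already used. Condition (6) forbids both, and the true charge is $V(x)$. The theorem says that, to first order, the SP omits nothing else.

The proof occupies this section and the next. We start with two ways of repairing a nearly feasible path. Fix $M$ such that $Ma_{ij}\ge1+\sum_{i'}a_{i'j}$ whenever $a_{ij}>0$.

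**Lemma 3.** *(a) Let $(Y^*,Z^*)$ be a right continuous path with left limits, and let $D$ be nondecreasing. Suppose that all three vanish for $t<0$, that $Z^*\le D$, and that $A'Z^*\le Y^*$. Let $\rho(t)$ be the largest amount by which a coordinate of $(Y^*,Z^*)(t)$ lies below its supremum over $(-\infty,t]$. Then the coordinatewise suprema*
$$Y(t)=\sup_{s\le t}Y^*(s),\qquad Z(t)=\sup_{s\le t}\big(Z^*(s)-M\rho(s)e\big)$$
*satisfy $Z\le D$ and $A'Z\le Y$. Their cost rate exceeds that of $(Y^*,Z^*)$ by at most $\kappa\rho(t)$.*

*(b) Let $\hat Y,\hat Z$ be nondecreasing on $[0,L)$, and let $\eta\ge0$. Suppose that $A'\hat Z\le\hat Y$, that $-\eta e\le\hat Z(t)\le x+\mu t$, and that $|\hat Y_j(t)-A_j\cdot\mu t|\le\eta$ for $t<\ell_j$. Then*
$$\int_0^L\big[h\cdot(\hat Y-A'\hat Z)+b\cdot(x+\mu t-\hat Z)\big]dt\ge V(x)-\kappa L\eta .$$

**Proof.** (a) Clearly $Z\le D$. The cost bound follows from (1), since $Y\le Y^*+\rho e$ and $Z\ge Z^*-M\rho e$.

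Fix $j$ and $\eta>0$. For each $i$ with $a_{ij}>0$, choose $s_i\le t$ that attains the supremum defining $Z_i(t)$ to within $\eta$. Let $s=s_{i_0}$ be the latest of these times. Each such $i$ satisfies $Z_i(t)\le Z_i^*(s)+\rho(s)+\eta$, while $Z_{i_0}(t)\le Z^*_{i_0}(s)-M\rho(s)+\eta$. By the choice of $M$,
$$A_j\cdot Z(t)\le A_j\cdot Z^*(s)+\eta A_j\cdot e\le Y_j(t)+\eta A_j\cdot e .$$
Now let $\eta\to0$.

(b) Put $Z=(\hat Z-M\eta e)^+$. Put $Y_j(t)=A_j\cdot\mu t$ for $t<\ell_j$, and $Y_j(t)=\max(\hat Y_j(t),A_j\cdot\mu\ell_j)$ afterwards. Note that $Z\le\hat Z+\eta e$. If $Z_i>0$ for some $i$ with $a_{ij}>0$, the choice of $M$ gives $A_j\cdot Z\le\hat Y_j-\eta$. Otherwise $A_j\cdot Z=0$. In either case $A_j\cdot Z\le Y_j$.

The right continuous version of $(Y-A'\mu t,\,Z-\mu t)$ therefore gives a 1-plan. Since $(Y,Z)$ is within $\kappa\eta$ of $(\hat Y,\hat Z)$, the claim follows. $\square$

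**Lemma 4.** *Let $q(x)=\min(|x|^2,L|x|)$ and $0\le\delta\le\frac12$. Then:*

*(a) $U\le V\le V_\theta\le N\le\kappa L|x|$, and $V\ge N-\kappa L^2$;*

*(b) $|V_\theta(x)-V_\theta(\bar x)|\le\kappa L|x-\bar x|$;*

*(c) $\Gamma\le\kappa q$ and $V_{1-\delta}-V\le\kappa\delta q$.*

**Proof.** (a) The first chain follows from the definitions. For $t<\Lambda_i$, some component $j$ of product $i$ has $A_j\cdot z(t)\le0$. A 1-plan has $z(t)\ge-\mu t$, so $z_i(t)\le\kappa L$. Integrating the backlog costs gives $V\ge N-\kappa L^2$.

(b) It suffices to treat $x\le\bar x$. A plan for $x$ plus the waiting plan for $\bar x-x$ is a plan for $\bar x$. Conversely, replacing $z$ by $z\wedge x$ turns a plan for $\bar x$ into a plan for $x$. Each operation adds at most $\kappa L|\bar x-x|$ to the cost.

(c) Take an optimal relaxed plan that is constant on each interval $[L_{k-1},L_k)$. Its cost rate is at most $b\cdot x$, so $|y|+|z|\le\kappa|x|$. Apply Lemma 3(a) on $[0,L)$ to
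$$Y^*=y+A'\mu t/2,\qquad Z^*=z+\mu t/2,\qquad D=x+\mu t/2 .$$
On $[L_{k-1},L_k)$ we have $\rho(t)\le(\kappa|x|-(t-L_{k-1})/\kappa)^+$, so $\int_0^L\rho\le\kappa|x|^2$. The repair leaves $Y_j^*$ unchanged before $\ell_j$, so it yields a $\frac12$-plan. Together with (a), this gives $\Gamma\le V_{1/2}-U\le\kappa q$.

The constraints are jointly linear in $(\theta,y,z)$, so $V_\theta$ is convex in $\theta$. Hence $V_{1-\delta}-V\le2\delta(V_{1/2}-V)\le\kappa\delta q$. $\square$

Now fix $\varepsilon$. Call an order *bulk* if $|x|>\varepsilon L$, and *ordinary* otherwise. This splits $\nu$ into $\nu^{\rm b}+\nu^{\rm o}$. Let $D^{\rm o}$, $\mu^{\rm o}$ and $\underline C^{\rm o}$ be the demand, mean rate and SP value of the ordinary orders alone. Let $p=L\,\nu^{\rm b}(\mathbf R^m)$. From here on, $L$ is large enough that $1\le\sigma\le\varepsilon^2L$. Since $\psi(a)/a$ is nonincreasing,
$$L\int|x|\,d\nu^{\rm b}\le\frac{\psi(\varepsilon L)}{\varepsilon}\le\sigma,\qquad p\le\frac{\psi(\varepsilon L)}{\varepsilon^2L}\le\frac{\sigma}{\varepsilon L}\le1,\qquad p\sigma\le\psi(\varepsilon L).\tag{10}$$
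In particular, $p\to0$ and $\int N\,d\nu^{\rm b}\le\kappa\sigma$.

**Lemma 5.** *We have $\underline C^{\rm o}\le\kappa\sigma$ and*
$$\underline C^{\rm o}+\int U\,d\nu^{\rm b}-\kappa p\sigma\ \le\ \underline C\ \le\ \underline C^{\rm o}+\int U\,d\nu^{\rm b}.$$

**Proof.** For the upper bound, start from an optimal solution for the ordinary orders. For each bulk order $x$ arriving at time $L-t$, add the supply $y(t)$ of its optimal relaxed plan. By (5), the sum is admissible in (2). Subadditivity of $\varphi$ gives the bound.

For the lower bound, let $W=y-A'D(L)$ be optimal in (2). Let $E_0$ be the event that $[0,L]$ contains no bulk order. It has probability $e^{-p}$, and
$$\underline C^{\rm o}\le\mathbf E[\varphi(W)\mid E_0]\le e^p\underline C\le\kappa\sigma.$$
Thus $|\mathbf E[W\mid E_0]|\le\kappa\sigma$.

Next condition on there being exactly one bulk order, of size $x$ and at time $L-t$, where $L_{k-1}\le t<L_k$. If $\ell_j\ge L_k$, then $y_j$ is chosen before this order arrives. The conditional mean of $W_j$ is therefore $\mathbf E[W_j\mid E_0]-A_j\cdot x$. By Jensen's inequality and (7), the conditional cost is at least $u_k(x)-\kappa\sigma$. This configuration has density $e^{-p}\,dt\,\nu^{\rm b}(dx)$, so
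$$\underline C\ge e^{-p}\Big(\underline C^{\rm o}+\int U\,d\nu^{\rm b}-\kappa p\sigma\Big).$$
Dropping the factor $e^{-p}$ changes the right side by at most $\kappa p\sigma$. $\square$

**Proposition 6.** $C^*\ge\underline C^{\rm o}+\int V\,d\nu^{\rm b}-\kappa p\sigma$.

**Proof.** The right side is at most $\kappa\sigma$. We may therefore consider a policy for which $\mathbf E\int_0^{T+L}\mathcal C\le\kappa\sigma T$ for all large $T$. Count its cost on two disjoint sets of times.

The first set consists of the $t\in[L,T]$ for which $(t-L,t]$ contains no bulk order. Condition on this event and on the history up to $t-L$. Then $Y(t)-A'D(t-L)$ is admissible in the SP for the ordinary orders, and $\mathcal C(t)\ge\varphi(Y(t)-A'D(t))$. This set contributes at least $e^{-p}(T-L)\underline C^{\rm o}$ in expectation.

The second set is the union of the intervals $[s,s+L)$, over those bulk arrival times $s\le T$ for which $(s,s+L)$ contains no further bulk order. These intervals are disjoint. By the Mecke formula for Poisson processes [7, Theorem 4.1], their expected cost is
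$$e^{-p}\,T\int\Big(\int_0^L\hat{\mathbf E}_x\,\mathcal C(s+t)\,dt\Big)\nu^{\rm b}(dx).\tag{11}$$
Under $\hat{\mathbf E}_x$, the time $s$ is uniform on $[0,T]$, an order $x$ is inserted at $s$, and bulk orders in $(s,s+L)$ are suppressed. For $\nu^{\rm b}$-almost every $x$, the paths
$$\hat Y(t)=\hat{\mathbf E}_x[Y(s+t)-A'D(s-)],\qquad \hat Z(t)=\hat{\mathbf E}_x[Z(s+t)-D(s-)]$$
are finite and nondecreasing on $[0,L)$. They satisfy $A'\hat Z\le\hat Y$ and $\hat Z(t)\le x+\mu^{\rm o}t$, and
$$\hat{\mathbf E}_x\,\mathcal C(s+t)=h\cdot(\hat Y-A'\hat Z)+b\cdot(x+\mu^{\rm o}t-\hat Z).$$

Anything determined before $s$ is unaffected by the insertion and the suppression. This gives, first,
$$\hat Z(t)\ge-\frac1T\int_0^T\mathbf EB(s)\,ds\ge-\kappa\sigma e .$$
Second, for $t<\ell_j$ it gives
$$\hat Y_j(t)=A_j\cdot\mu t+\frac1T\int_0^T\mathbf E[I_j(s+t)-A_j\cdot B(s+t)]\,ds,$$
and the last term is at most $\kappa\sigma$ in absolute value. Also $L|\mu-\mu^{\rm o}|\le\sigma$ by (10). By Lemma 3(b), the inner integral in (11) is at least $V(x)-\kappa L\sigma$.

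Add the two contributions, divide by $T$, and let $T\to\infty$. The average cost is at least $e^{-p}(\underline C^{\rm o}+\int V\,d\nu^{\rm b}-\kappa p\sigma)$. The factor $e^{-p}$ can be dropped as in Lemma 5. $\square$

## 4. Policy that nearly reaches the sharper bound

The policy follows the SP for ordinary orders and a recovery plan for each bulk order. We first need SP decision rules whose sensitivity does not depend on the demand law.

**Lemma 7.** *For every finite-mean demand law, the minima in (3) and in the definition of $\varphi$ are attained by rules $w^k=f^k(w^{k+1},\dots,w^K)$ and $B=f^0(w)$ whose Lipschitz constants are bounded in terms of $A$ alone.*

**Proof.** Let $H$ be a finite set of linear forms. Call vectors $v,\bar v$ *$H$-conformal* if $g(v)g(\bar v)\ge0$ for all $g\in H$. Call a function $F$ *$H$-supermodular* if, for every $u$ and all $H$-conformal $v,\bar v$,
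$$F(u+v)+F(u+\bar v)\le F(u)+F(u+v+\bar v).$$
A convex function of one form in $H$ has this property. Sums, expectations of translates, and enlargement of $H$ preserve it.

*Eliminating one variable.* Let $F(s,u)$, with $s$ scalar, be convex, Lipschitz, coercive and $H$-supermodular. Add the form $s$ to $H$. After scaling, the forms in $H$ that involve $s$ are $s-g_1(u),\dots,s-g_d(u)$. Let $H'$ consist of the remaining forms and all differences $g_a-g_{a'}$. Let $s^*(u)$ be the least minimizer of $F(\cdot,u)$. We claim that $\min_sF(s,u)$ is $H'$-supermodular and that
$$\min_ag_a(v)\le s^*(u+v)-s^*(u)\le\max_ag_a(v).\tag{12}$$

Put $s_0=s^*(u)$. Let $v,\bar v$ be $H'$-conformal, and put $r=s^*(u+v+\bar v)-s_0$. Index the forms so that $g_a(v+\bar v)$ is nondecreasing in $a$. By conformality, $g_a(v)$ and $g_a(\bar v)$ are then both nondecreasing in $a$. We split $r=r_1+r_2$ as follows.

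- If $r$ is a convex combination of $g_a(v+\bar v)$ and $g_{a+1}(v+\bar v)$, let $r_1$ be the same combination of $g_a(v)$ and $g_{a+1}(v)$.
- If $r\ge g_d(v+\bar v)$, let $r_1=g_d(v)$.
- If $r\le g_1(v+\bar v)$, let $r_1=g_1(v)$.

In each case $(r_1,v)$ and $(r_2,\bar v)$ are $H$-conformal. Hence
$$F(s_0+r_1,u+v)+F(s_0+r_2,u+\bar v)\le F(s_0,u)+F(s_0+r,u+v+\bar v),$$
which proves the first claim.

For (12), suppose that $r=s^*(u+v)-s_0$ exceeds $\gamma=\max_ag_a(v)$. Then $(\gamma,v)$ and $(r-\gamma,0)$ are $H$-conformal, so
$$F(s_0+\gamma,u+v)+F(s_0+r-\gamma,u)\le F(s_0,u)+F(s_0+r,u+v).$$
Since $s_0$ is a minimizer at $u$, the point $s_0+\gamma$ is a minimizer at $u+v$. This contradicts the choice of the least minimizer. Exchanging $u$ and $u+v$ gives the other inequality.

*Application to the SP.* Put $I_j=w_j+A_j\cdot B$ and
$$F(B,w)=\sum_i(b_iB_i^++PB_i^-)+\sum_j(h_jI_j^++PI_j^-).$$
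Choose $P$ larger than every $c_i$ and every $c_i/a_{ij}$ with $a_{ij}>0$. If some $B_i$ is negative, a small increase of $B_i$ lowers $F$. If some $I_j$ is negative, so does a small increase of a $B_i$ with $a_{ij}>0$. Thus all minimizers in $B$ are feasible, and $\min_BF=\varphi$.

The function $F$ is convex, Lipschitz and coercive. It is $H$-supermodular for the forms $B_i$ and $w_j+A_j\cdot B$. Eliminate the coordinates of $B,w^1,\dots,w^K$ one at a time, taking the expectations in (3) between blocks. All four properties persist. The sets of forms that arise depend only on $A$ and on the order of elimination, for which there are finitely many choices. Back-substitution in (12) completes the proof. $\square$

We now define the policy. Let $f^k$ be the rules of Lemma 7 for the ordinary orders. For $t\ge L$ and $k=K,\dots,1$, set
$$Y^{{\rm o},k}(t)=(A^k)'D^{\rm o}(t-L_k)+f^k\Big(\big(Y^{{\rm o},k'}(t)-(A^{k'})'D^{\rm o}(t-L_k)\big)_{k'>k}\Big),$$
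$$Z^{\rm o}(t)=D^{\rm o}(t)-f^0\big(Y^{\rm o}(t)-A'D^{\rm o}(t)\big).\tag{13}$$
Both are zero for $t<L$. By (3), their expected cost rate against $D^{\rm o}$ is $\underline C^{\rm o}$ at each $t\ge L$.

Put $\delta=\frac12\sqrt{\psi(\varepsilon L)/\psi(L)}$. By concavity of $\psi$, we have $\sqrt\varepsilon/2\le\delta\le\frac12$. Call a bulk order *isolated* if no other bulk order arrived in the preceding $L$ units of time.

Give each isolated order $x$ a $(1-\delta)$-plan of cost at most $V_{1-\delta}(x)+\kappa L$. To make this choice measurable, fix a nearly optimal plan for each integer vector, and add the waiting plan for the fractional part of $x$. Lemma 4(b) gives the stated cost. Give every other bulk order its waiting plan.

Let $(Y^*,Z^*)$ be the sum of $(Y^{\rm o},Z^{\rm o})$ and all these plans, each started at the arrival time of its order. Then $Z^*\le D$ and $A'Z^*\le Y^*$. Moreover $Y_j^*(t)$ is determined at time $t-\ell_j$ and is zero for $t<\ell_j$. The policy is the repair of $(Y^*,Z^*)$ given by Lemma 3(a), and it is feasible.

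**Proposition 8.** *For large $L$, the average cost of this policy is at most*
$$\underline C^{\rm o}+\int V_{1-\delta}\,d\nu^{\rm b}+\kappa p\sigma+\kappa\psi(\varepsilon L)/\delta .$$

**Proof.** The cost rate is linear in the paths. A bulk order arriving after time $L$ fails to be isolated with probability at most $p$. So for $t\ge2L$, the expected cost rate of $(Y^*,Z^*)$ is at most
$$\underline C^{\rm o}+\int(V_{1-\delta}+\kappa L+pN)\,d\nu^{\rm b}\le\underline C^{\rm o}+\int V_{1-\delta}\,d\nu^{\rm b}+\kappa p\sigma .$$
By Lemma 3(a), it remains to show that $\limsup_t\mathbf E\rho(t)\le\kappa\psi(\varepsilon L)/\delta$.

For $L\le s\le t$, let
$$\xi(s,t)=\max_{0\le k\le K}\big|D^{\rm o}(t-L_k)-D^{\rm o}(s-L_k)-\mu^{\rm o}(t-s)\big|.$$
Apply Lemma 7 to (13), by downward induction on $k$. The increment of $(Y^{\rm o},Z^{\rm o})$ over $(s,t]$ is within $\kappa\xi(s,t)$ of $(A'\mu^{\rm o},\mu^{\rm o})(t-s)$.

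Waiting plans are nondecreasing, and at most one plan of an isolated order is in progress at any time. By (6), the increment of the sum of all plans is at least $-(1-\delta)(A'\mu,\mu)(t-s)$. For large $L$ we have $\mu^{\rm o}\ge(1-\delta/2)\mu$. Hence each coordinate of $(Y^*,Z^*)$ falls over $(s,t]$ by at most
$$\kappa\xi(s,t)-\delta(t-s)/\kappa .\tag{14}$$

Kingman's inequality [6] bounds the mean of the maximum of a random walk with step mean $-\gamma<0$ and step variance $v$ by $v/(2\gamma)$. Passing to the limit along dyadic grids gives $\mathbf E\sup_u(S(u)-\gamma u)\le v/(2\gamma)$ for a centered Lévy process $S$ with variance $v$ per unit time. Apply this to each coordinate, with each sign, of the $K+1$ time-reversed processes in $\xi$. Their variances are at most $\int|x|^2d\nu^{\rm o}\le\psi(\varepsilon L)$. So the supremum of (14) over $s\in[L,t]$ has mean at most $\kappa\psi(\varepsilon L)/\delta$.

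Finally, the values of $(Y^*,Z^*)$ before time $L$ are bounded above by an integrable random variable. For $t\ge2L$, the vector $D(t)-Z^*(t)$ is integrable and its law does not depend on $t$. Since $D(t)\to\infty$ and $Y^*\ge A'Z^*$, the contribution of times $s<L$ to $\mathbf E\rho(t)$ tends to zero. $\square$

**Proof of Theorem 2.** Lemma 4(c) gives $G\le\kappa\psi(L)$ and $\int\Gamma\,d\nu^{\rm o}\le\kappa\psi(\varepsilon L)$. By Proposition 6, Lemma 5 and (10),
$$C^*-\underline C\ge\int\Gamma\,d\nu^{\rm b}-\kappa p\sigma\ge G-\kappa\psi(\varepsilon L).$$
By Proposition 8, Lemma 5, Lemma 4(c) and (10), the cost of our policy is at most
$$\underline C+G+\kappa\delta\psi(L)+\kappa\psi(\varepsilon L)/\delta .$$
The choice of $\delta$ now gives (8).

For large $L$, (10) gives $\psi(\varepsilon L)\le\varepsilon\sigma$ and $\psi(L)\le\sigma$. Both error terms are therefore at most $\kappa\sqrt\varepsilon\,\sigma$. With proportional lead times, $\sigma=O(\underline C)$ by Lemma 1. Since $\varepsilon$ is arbitrary, (9) and the optimality claim follow. $\square$

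## 5. When the stochastic program bound is asymptotically exact

Define
$$R=\max_{x\ge0,\ x\ne0}\frac{N(x)}{U(x)}.$$
Both functions are continuous and positively homogeneous, and $U(x)\ge L_1\varphi(-A'x)>0$ for $x\neq 0$. So the maximum exists, and $R\ge1$. It depends only on $A$, $h$, $b$ and the ratios of the lead times.

**Theorem 9.** *(a) If $\int|x|^{3/2}d\nu<\infty$, then $C^*/\underline C\to1$, however the shorter lead times vary.*

*(b) Let lead times be proportional. Then $\limsup C^*/\underline C\le R$ for every finite-mean $\nu$. Equality holds for some $\nu$ with integer order sizes and finite moments of all orders below $3/2$.*

*(c) $R=1$ if and only if, for each $k$, the components with $\ell_j\ge L_k$ can be given prices $\pi_j\ge-h_j$ such that*
$$\sum_{j:\,\ell_j\ge L_k}a_{ij}\pi_j=b_i\quad\text{for every product }i\text{ with }\Lambda_i\ge L_k.\tag{15}$$

**Remark.** Suppose we know only that the $r$th moment of order sizes is finite. The worst asymptotic ratio is then $R$ for $1\le r<3/2$, and it drops to 1 at $r=3/2$. Condition (15) says that the slow components can be priced so that diverting them between products saves nothing.

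**Proof.** (a) We have $\min(|x|^2,L|x|)/\sqrt L\le|x|^{3/2}$, and the left side tends to zero for each $x$. Dominated convergence gives $\psi(L)=o(\sqrt L)$. By (8) with $\varepsilon=1$, $0\le C^*-\underline C\le\kappa\psi(L)$. Now apply the last claim of Lemma 1.

(b) Since $\Gamma\le N-U\le(R-1)U$, Lemmas 4(c) and 5 and (10) give
$$G\le\kappa\psi(\varepsilon L)+(R-1)\int U\,d\nu^{\rm b}\le(R-1)\underline C+\kappa R\varepsilon\sigma .$$
The upper bound follows from (9) and Lemma 1.

For equality, let $v$ attain the maximum defining $R$, scaled so that its largest coordinate is 1. Let $a_1=2$ and $a_{r+1}=2^{a_r}$. Let $\nu$ put mass 1 on each unit vector and, for $r\ge2$, mass $a_{r-1}^2a_r^{-3/2}$ on $x_r=\lfloor a_rv\rfloor$. Since $a_{r-1}=\log_2a_r$, all moments of order below $3/2$ are finite.

Take $\varepsilon=1$ and $L=a_r/a_{r-1}$, and let $r\to\infty$. For large $r$, the bulk orders are exactly $x_r,x_{r+1},\dots$. Thus $\int|x|^2d\nu^{\rm o}=O(a_{r-1})$. The choice of $y$ in Lemma 1 and the Cauchy–Schwarz inequality give
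$$\underline C^{\rm o}=O\big(\sqrt{La_{r-1}}\big)=O(\sqrt{a_r}).$$
The atom $x_r$ alone contributes to $\int U\,d\nu^{\rm b}$ at least a constant times
$$La_r\cdot a_{r-1}^2a_r^{-3/2}=a_{r-1}\sqrt{a_r}.$$
By Lemma 5, $\underline C\le(1+o(1))\int U\,d\nu^{\rm b}$.

Uniformly on the support of $\nu^{\rm b}$, we have $|x|/L\to\infty$ and $N/U\to R$. Lemma 4(a) then gives $V\ge(R-o(1))U$ on that support. Since $p\sigma=o(\underline C)$, Proposition 6 yields $C^*\ge(R-o(1))\underline C$ along this sequence.

(c) Write $N=\sum_k(L_k-L_{k-1})n_k$, where $n_k(x)=\sum_{i:\Lambda_i\ge L_k}b_ix_i$. By linear programming duality,
$$u_k(x)=\max\Big\{\sum_ix_i\sum_ja_{ij}\pi_j:\ \pi_j\ge-h_j,\ \ \sum_ja_{ij}\pi_j\le b_i\text{ for all }i\Big\},$$
where $j$ ranges over the components with $\ell_j\ge L_k$. Hence $u_k\le n_k$. Equality at $x=e$ forces (15), and (15) gives equality for all $x\ge0$. $\square$

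The law constructed in part (b) has long gaps between its order sizes. With power tails the behavior is milder, and Theorem 2 identifies the gap itself.

**Proposition 10.** *Let lead times be proportional, and let $\nu$ be regularly varying with index $\beta\in(1,2)$. That is, $\nu(L\,\cdot)/\nu(|x|>L)$ converges vaguely away from the origin to a measure $\nu_\infty$ with $\nu_\infty(|x|>a)=a^{-\beta}$. Let $\Gamma_1$ be the function $\Gamma$ for the lead times $\ell_j/L$. Then $C^*/\underline C\to1$ and*
$$\frac{C^*-\underline C}{L^2\,\nu(|x|>L)}\to\int\Gamma_1\,d\nu_\infty .$$

**Proof.** By Karamata's theorem [2], $\psi(L)$ is asymptotic to a constant multiple of $L^2\nu(|x|>L)$. So $\psi$ varies regularly with index $2-\beta$, and $\sigma$ with index $1/\beta$. Since $2-\beta<1/\beta$, (8) and Lemma 1 give $C^*/\underline C\to1$. Also $\psi(\varepsilon L)/\psi(L)\to\varepsilon^{2-\beta}$, so (8) gives $C^*-\underline C=G+o(\psi(L))$.

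Rescaling time and amounts shows that $\Gamma(x)=L^2\Gamma_1(x/L)$. By Lemma 4, $\Gamma_1$ is continuous and at most $\kappa\min(|x|^2,|x|)$. Vague convergence handles the part of $G/(L^2\nu(|x|>L))$ with $\eta\le|x|/L\le1/\eta$. By Karamata's theorem, the remainder has limit superior $O(\eta^{2-\beta}+\eta^{\beta-1})$. Let $\eta\to0$. $\square$

**Example 1** (*One shared component*). There is one component, and each of $m\ge2$ products uses one unit of it. Let $b_1>b_2=\dots=b_m$ and $\bar\mu=\mu_2+\dots+\mu_m$. Then $U(x)=Lb_2\,e\cdot x$, and so $R=b_1/b_2$.

Before time $L$, every 1-plan has $e\cdot z\le0$ and hence $z_1\le\bar\mu t$. An optimal plan is therefore $z_1=\min(x_1,\bar\mu t)$, with $z_i=-(\mu_i/\bar\mu)z_1$ for $i\ge2$. It gives
$$\Gamma(x)=(b_1-b_2)\int_0^L(x_1-\bar\mu t)^+dt .\tag{16}$$
Suppose that $\nu(x_1>a)\sim\gamma a^{-\beta}$ with $1<\beta<2$, and that the other order sizes have finite variance. Then Proposition 10 and (16) give
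$$C^*-\underline C\sim\frac{(b_1-b_2)\,\gamma\,\bar\mu^{1-\beta}}{(\beta-1)(2-\beta)}\,L^{2-\beta}.$$

This simple system detects every demand law for which the bound can fail.

**Proposition 11.** *Fix $m\ge2$ and a finite-mean $\nu$. Then $C^*/\underline C\to1$ for every $m$-product system with proportional lead times if and only if*
$$\frac{\psi(L)^2}{L\,\psi(\psi(L))}\to0.\tag{17}$$

**Proof.** Put $\zeta=\psi(L)/\sigma$, which is at most 1 for large $L$. Concavity gives $\zeta\psi(\sigma)\le\psi(\psi(L))\le\psi(\sigma)$. By (4), the expression in (17) lies between $\zeta^2$ and $\zeta$. So (17) is equivalent to $\psi(L)=o(\sigma)$. Sufficiency follows from (8) and Lemma 1.

For necessity, use Example 1 with each product $i$ in turn as the expensive one. By (9), $G=o(\sigma)$ in each of these systems. By (16), $\int\min(x_i^2,Lx_i)\,d\nu=o(\sigma)$ for each $i$. Summing over $i$ gives $\psi(L)=o(\sigma)$. $\square$

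For instance, the tail $\nu(|x|>a)\sim1/(a\log^2a)$ has a finite mean and gives $\psi(a)\sim a/\log a$. The expression in (17) then tends to 1, so even a smooth tail can defeat the bound.

**Example 2** (*Generalized W model*). Each product uses one unit of a common part and one unit of its own unique part. Suppose first that the unique parts have the long lead time $L_2$ and the common part has the short lead time $L_1$, as in [10]. Price the unique part of product $i$ at $b_i$, and the common part at 0. Then (15) holds and $R=1$. For proportional lead times, the bound is thus asymptotically exact for all costs and all finite-mean demands.

Now exchange the two lead times. Then $u_1(x)=b\cdot x$, $u_2(x)=b_{\min}\,e\cdot x$ and $N(x)=L_2\,b\cdot x$. Hence
$$R=\frac{L_2\,b_{\max}}{L_1\,b_{\max}+(L_2-L_1)\,b_{\min}} .$$

Reiman and Wang [10] close by observing that, after this exchange, their policy can miss the bound even when all the $c_i$ are equal. The formula shows how large the shortfall can be. With equal $c_i$, the $b_i$ differ as soon as the unique parts have different holding costs, and then $R>1$. Taking $b_{\min}/b_{\max}$ and $L_1/L_2$ small makes $R$ as large as we please. Under the demand of Theorem 9(b), no policy improves on this factor asymptotically along a sequence of growing lead times. Under any demand with a finite moment of order $3/2$, the ratio returns to 1.
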